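# A Short Existence Proof for Optimal Sequential Tests

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper gives an elementary proof of the theorem of Leifer and Slud (2002) that, in truncated sequential testing of the drift of a Wiener process, every lower boundary point of the risk set is attained by a behavioral (randomized) procedure. We rank actions from early acceptance, through late acceptance and late rejection, to early rejection. The maximum and minimum of two procedures are then procedures, and their risk vectors have the same sum as those of the original pair. It follows that each extreme point of the closure of the risk set is attained by a pointwise upper limit of procedures, and hence that the entire risk set is compact. The proof uses no weak convergence, Lagrange multipliers, or optimal stopping theory, and all of its compactness arguments are finite-dimensional.

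**Key words and phrases:** behavioral procedure; error constraints; extreme point; lattice of sequential tests; risk set.

## 1 Introduction

A statistician watches a Wiener process $W$ with unknown drift $\theta$, stops no later than a fixed time $t_\#$, and accepts or rejects $H_0:\theta\le 0$. Her procedure is judged by three numbers: its type I error probability, its type II error probability at an alternative $\theta_1>0$, and its Bayes risk. Our subject is whether limits of achievable triples are themselves achievable. Theorem 3.1 of Leifer and Slud (2002), the main theorem of that paper, asserts this for limits on the lower boundary. We prove it for all limits.

### 1.1 Motivation

Existence proofs in sequential decision theory have rested, since Wald (1950) and Le Cam (1955), on a compact topology for the space of procedures. Baxter and Chacon (1977) supplied one for randomized stopping times in continuous time; see also Edgar, Millet, and Sucheston (1982). Pennanen and Perkkiö (2018) give a concise treatment through the Banach–Alaoglu theorem and a duality theorem for regular processes. Fauss, Poor, and Zoubir (2026) use compactness of stopping rules in a recent testing problem.

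This method gives the simplest earlier route to the theorem that we know. One represents procedures by random measures, extracts a weak limit, checks that adaptedness and risks pass to the limit, and converts the limiting measure back into a procedure.

Leifer and Slud (2002) also take a weak limit, using tightness and the Skorohod representation. Their argument needs the final conversion as well, although it is not carried out there. For example, if the $n$th procedure stops at once and decides by the $n$th binary digit of the randomization variable, then the limiting decision is independent of both that variable and the data. The proof below works with pointwise limits of the procedures themselves, so that nothing has to be represented or converted back.

Our closest antecedent is Olech's lemma in control theory (Olech 1966; see Artstein and Rzeżuchowski 1991). From it we take the strategy of proving that a set of vector integrals is closed by attaining the extreme points of its closure. That lemma concerns families of functions which can be spliced along arbitrary measurable sets, as sequential procedures cannot. We use maxima and minima instead, extending the classical fact that stopping times form a lattice. Related range theorems for modular functions on complemented lattices appear in Weber (2002). Taking the upper limit of a rapidly optimizing sequence is a device familiar from proofs of the Hahn decomposition theorem. What we contribute is the ordering of actions in Section 2 and its use in the induction of Lemma 3.1.

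### 1.2 Problem Formulation

Fix $0<t_\#<\infty$. Let $\Omega'$ be the set of pairs $(w,v)$, where $w$ is a continuous path on $[0,t_\#]$ starting at $0$ and $v\in[0,1]$, and write $W,V$ for the coordinates. Under $P_\theta$, the process $W$ is a Wiener process with drift $\theta$, and the randomization variable $V$ is uniform and independent of $W$. Since
$$dP_\theta/dP_0=\exp\big(\theta W(t_\#)-\theta^2t_\#/2\big),$$
these laws depend measurably on $\theta$ and have the same null sets.

For $t\ge0$, let $\mathcal G_t$ be generated by $V$, by $W(s)$ for $s\le\min(t,t_\#)$, and by the null sets. Completion is also the convention in the proof of Leifer and Slud (2002); Remark 3.2 shows that it is immaterial.

A *behavioral procedure* is a pair $\tilde\delta=(\tau,\chi)$ consisting of a stopping time $\tau\in[0,t_\#]$ and a $\mathcal G_\tau$-measurable decision $\chi\in\{0,1\}$, with $1$ standing for rejection. Equivalently,
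$$[\tau\le t,\ \chi=z]\in\mathcal G_t\qquad\text{for all } t\ge 0,\ z=0,1. \tag{1}$$
As in Leifer and Slud (2002), the class of these procedures is denoted $\tilde{\mathcal D}_{a\#}$.

Let $\pi$ be a prior probability measure on $\mathbb R$, and let $L(t,z,\theta)$ be the loss from making decision $z$ at time $t$. We need only one hypothesis.

**Assumption 1.1.** $L$ is continuous in $t\in[0,t_\#]$ and measurable in $\theta$, and $0\le L(t,z,\theta)\le M(\theta)$ for some $\pi$-integrable function $M$.

The loss of Leifer and Slud (2002) is a sampling cost $c_1(t,\theta)$, plus $c_2(\theta)$ for a wrong decision or $c_3(t,\theta)$ for a correct one. Under their assumptions these costs are nonnegative, $\pi$-integrable, and continuous and nondecreasing in $t$. Assumption 1.1 therefore holds with $M=c_1(t_\#,\cdot)+c_2+c_3(t_\#,\cdot)$.

The *risk vector* of a procedure is
$$\mathbf r(\tilde\delta)=\big(\alpha(\tilde\delta),\beta(\tilde\delta),r(\tilde\delta,L)\big)
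=\Big(P_0(\chi=1),\ P_{\theta_1}(\chi=0),\ \int E_\theta L(\tau,\chi,\theta)\,\pi(d\theta)\Big), \tag{2}$$
and its first two coordinates are the procedure's *strength*. Put
$$\mathcal R=\{\mathbf r(\tilde\delta):\tilde\delta\in\tilde{\mathcal D}_{a\#}\},\qquad
\mathcal R_*=\mathcal R\cap\big((0,1)\times(0,1)\times(0,\infty)\big).$$
A *lower boundary point* of $\mathcal R_*$ is a point of its closure $\overline{\mathcal R_*}$ which is minimal in $\overline{\mathcal R_*}$ for the coordinatewise order. A procedure is *optimal* if it solves the following problem.

> **Problem P.** Given $\alpha_0,\beta_0$, minimize $r(\tilde\delta,L)$ among those $\tilde\delta\in\tilde{\mathcal D}_{a\#}$ with $\alpha(\tilde\delta)\le\alpha_0$ and $\beta(\tilde\delta)\le\beta_0$.

Besides dominated convergence, the proof uses two textbook facts.

* **Right-continuity.** The augmented natural filtration of a Brownian motion, with any initial law, is right-continuous (Karatzas and Shreve 1991, Proposition 2.7.7). Applied to $V+W$ under $P_0$, this gives $\mathcal G_t=\bigcap_{s>t}\mathcal G_s$.
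* **Minkowski's theorem.** Each point of a compact convex subset of $\mathbb R^d$ is a finite convex combination of extreme points of that set (Rockafellar 1970, Corollary 18.5.1).

### 1.3 Organization of the paper

Section 2 encodes a procedure as one real random variable and records the properties of this encoding. Section 3 proves the theorem. Section 4 and the Appendix concern its scope and are not needed for the proof.

## 2 Lattice Reformulation

We identify $(\tau,\chi)$ with the variable
$$Z=(2\chi-1)\,e^{-\tau},$$
which takes values in the compact set $J=\{a\in\mathbb R: e^{-t_\#}\le|a|\le1\}$. Conversely, $\tau=-\log|Z|$ and $\chi=I_{[Z>0]}$. Both are continuous functions of $Z\in J$, because $0\notin J$.

The maximum $Z_1\vee Z_2$ has a simple meaning. Run both tests, reject as soon as either rejects, and accept once both have accepted. The minimum $Z_1\wedge Z_2$ is the same rule with acceptance and rejection exchanged.

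**Proposition 2.1.** *Let $Z_1,Z_2,\dots$ be procedures.*

*(a) The supremum and infimum of finitely many of them, or of all of them, are procedures.*

*(b) $\mathbf r(Z_1\vee Z_2)+\mathbf r(Z_1\wedge Z_2)=\mathbf r(Z_1)+\mathbf r(Z_2)$.*

*(c) If $Z_n$ converges pointwise to a procedure $Z$, then $\mathbf r(Z_n)\to\mathbf r(Z)$.*

**Proof.** (a) We have $[\tau<t]=\bigcup_k[\tau\le t-1/k]$ and $[\tau\le t]=\bigcap_k[\tau<t+1/k]$. By right-continuity, we may therefore replace $\tau\le t$ by $\tau<t$ in the case $z=1$ of (1). Thus a $J$-valued function $Z$ is a procedure if and only if
$$[Z>e^{-t}]\in\mathcal G_t\quad\text{and}\quad[Z\le-e^{-t}]\in\mathcal G_t\qquad\text{for all }t\ge0. \tag{3}$$
A supremum of procedures is $J$-valued since $J$ is compact. It satisfies (3) because
$$[\sup_n Z_n>e^{-t}]=\bigcup_n[Z_n>e^{-t}],\qquad[\sup_n Z_n\le-e^{-t}]=\bigcap_n[Z_n\le-e^{-t}].$$
Negating a procedure only reverses its decision, so $\inf_n Z_n=-\sup_n(-Z_n)$ is also a procedure.

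(b) At each sample point, $Z_1\vee Z_2$ and $Z_1\wedge Z_2$ are the numbers $Z_1$ and $Z_2$ in some order. Hence $f(Z_1\vee Z_2)+f(Z_1\wedge Z_2)=f(Z_1)+f(Z_2)$ for every function $f$. Apply this to the integrands in (2).

(c) The integrands in (2) are continuous functions of $Z$, bounded by $1$ or by $M(\theta)$. Apply dominated convergence. □

The next proposition is the usual mixing argument.

**Proposition 2.2.** *The set $\mathcal R$ is bounded and convex.*

**Proof.** It lies in $[0,1]^2\times[0,\int M\,d\pi]$. Given procedures $Z_1,Z_2$ and $0<p<1$, set
$$Z(w,v)=\begin{cases}Z_1(w,\,v/p), & v\le p;\\ Z_2\big(w,\,(v-p)/(1-p)\big), & v>p.\end{cases}$$
The event $[V\le p]$ is in $\mathcal G_0$, and the two rescalings leave $w$ unchanged and pull null sets back to null sets. So $Z$ satisfies (3). Conditionally on either case, the rescaled variable is uniform and independent of $W$ under every $P_\theta$. Therefore $\mathbf r(Z)=p\,\mathbf r(Z_1)+(1-p)\,\mathbf r(Z_2)$. □

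## 3 Optimal Behavioral Procedures

By Proposition 2.2, the closure $K=\overline{\mathcal R}$ is a compact convex subset of $\mathbb R^3$. We first attain its extreme points, and then obtain the theorem by mixing.

**Lemma 3.1.** *Every extreme point $x$ of $K$ belongs to $\mathcal R$.*

**Proof.** If $p_k,q_k\in K$ and $(p_k+q_k)/2\to x$, then $p_k\to x$. Indeed, any subsequential limit $(p,q)$ in the compact set $K\times K$ has midpoint $x$, so that $p=q=x$. Starting from $\epsilon_1=1$, we can therefore choose successively $0<\epsilon_{n+1}\le\epsilon_n/2$ such that
$$p,q\in K,\quad \Big|\frac{p+q}{2}-x\Big|\le\epsilon_{n+1}\qquad\Longrightarrow\qquad|p-x|\le\epsilon_n. \tag{4}$$
Since $x\in\overline{\mathcal R}$, there are procedures $Z_n$ with $|\mathbf r(Z_n)-x|\le\epsilon_{n+1}$. We claim that
$$|\mathbf r(Z_n\vee\dots\vee Z_m)-x|\le\epsilon_n\qquad\text{for all } n\le m. \tag{5}$$

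Fix $m$ and use downward induction on $n$, the case $n=m$ being immediate. For $n<m$, put $Y=Z_{n+1}\vee\dots\vee Z_m$. Both $\mathbf r(Z_n)$ and, by the inductive hypothesis, $\mathbf r(Y)$ lie within $\epsilon_{n+1}$ of $x$. So does their midpoint. By Proposition 2.1(a) and (b), this is also the midpoint of the points $p=\mathbf r(Z_n\vee Y)$ and $q=\mathbf r(Z_n\wedge Y)$ of $K$. Now (4) gives (5).

By Proposition 2.1(a), the variables $Y_n=\sup_{m\ge n}Z_m$ and their decreasing limit $Z=\inf_nY_n$ are procedures. Letting $m\to\infty$ in (5) and using Proposition 2.1(c), we get $|\mathbf r(Y_n)-x|\le\epsilon_n$. Letting $n\to\infty$ gives $\mathbf r(Z)=x$. □

**Theorem 3.1.** *Under Assumption 1.1, the risk set $\mathcal R$ is compact. In particular, for each lower boundary point $(\alpha_0,\beta_0,r_0)$ of $\mathcal R_*$, some $\tilde\delta\in\tilde{\mathcal D}_{a\#}$ has strength $(\alpha_0,\beta_0)$ and Bayes risk $r(\tilde\delta,L)=r_0$, and this procedure is optimal.*

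**Proof.** The convex set $\mathcal R$ contains the extreme points of $K$ by Lemma 3.1. Minkowski's theorem gives $\mathcal R=K$. Thus $\mathcal R$ is compact and contains $\overline{\mathcal R_*}$, which yields $\tilde\delta$.

If $\tilde\delta$ were not optimal, some $y\in\mathcal R$ would have $y_1\le\alpha_0$, $y_2\le\beta_0$ and $y_3<r_0$. Choose any $u\in\mathcal R_*$. By convexity, $(1-p)y+pu\in\mathcal R_*$ for $0<p<1$. Hence $y\in\overline{\mathcal R_*}$, contradicting the minimality of $(\alpha_0,\beta_0,r_0)$. □

**Remark 3.1.** The second assertion is Theorem 3.1 of Leifer and Slud (2002). Compactness also shows that Problem P has a solution whenever its constraints can be met.

**Remark 3.2.** The theorem remains true for the uncompleted filtration, by a standard modification on a null set. Every stopping time of an augmented Brownian filtration is predictable (Chung and Walsh 1974). A predictable time of an augmented filtration agrees almost surely with a stopping time of the original filtration (Dellacherie and Meyer 1978, Theorem IV.78). For $z=0,1$, let $\sigma_z$ be such a version of the time which equals $\tau$ on $[\chi=z]$ and $\infty$ elsewhere. Then $\tau'=\min(\sigma_0,\sigma_1,t_\#)$ and $\chi'=I_{[\sigma_1\le\tau']}$ form a procedure for the uncompleted filtration, almost surely equal to $(\tau,\chi)$ under every $P_\theta$. □

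## 4 Scope of the Theorem and Concluding Remarks

Sections 2 and 3 use the Wiener structure only through right-continuity of the filtration. They also make no use of the dimension of the risk vector. The same proof thus allows any finite number of constraints, for instance on power or expected duration at several drifts. The prior need not charge neighborhoods of $0$ or $\theta_1$, and the costs need not be monotone.

In a remark following their theorem, Leifer and Slud (2002, Remark 3.2) make the separate claim that attainment persists within the smaller class of procedures taking finitely many discrete looks. Our proof does not give this, since a countable supremum of such procedures may require continuous monitoring. In fact the claim fails when no bound is placed on the number of looks, as the Appendix shows. This does not affect their theorem, which concerns $\tilde{\mathcal D}_{a\#}$.

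## A Appendix

### A.1 Nonattainment with discrete looks

A *discrete-look* procedure observes $W$ at finitely many times $\eta_1\le\eta_2\le\cdots$ in $[0,t_\#]$ and stops at the last of them. Each look-time, the choice to stop, and the terminal decision are determined by $V$ and the observations already made. The value $\eta_1=0$ means that no data are taken.

**Lemma A.1.** *Let $\pi$ give mass $1/2$ to each of $0$ and $\theta_1$, and let $c_1(t,\theta)=t$, $c_2\equiv1$, $c_3\equiv0$. Then the discrete-look analogue of $\mathcal R_*$ has a lower boundary point which no discrete-look procedure attains.*

**Proof.** We first show that the Bayes risk of any discrete-look procedure can be strictly reduced within the class. If $\eta_1=0$ almost surely, the risk is $1/2$. A single look at time $t$, with rejection when $W(t)>\theta_1t/2$, has risk $t+\Phi(-\theta_1\sqrt t/2)$, where $\Phi$ is the standard normal distribution function. This is less than $1/2$ for small $t>0$.

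Otherwise, on $[\eta_1>0]$ insert an extra look at $s=\eta_1/2$. Given $V$ and $W(s)$, the posterior probability of $\theta_1$ is
$$\Pi=\big(1+\exp(-\theta_1W(s)+\theta_1^2s/2)\big)^{-1}.$$
Stop and accept if $\Pi<s$, and proceed as before if not. The event $[\eta_1>0,\ \Pi<s]$ has positive probability. On it, the conditional expected loss falls from at least $\eta_1=2s$ to $s+\Pi<2s$. So the infimum of the Bayes risk is not attained.

By mixing with a single-look test, every discrete-look risk vector lies in the closure of the discrete-look analogue of $\mathcal R_*$. Over this compact closure, minimize the third coordinate, and among the minimizers minimize the sum of the first two. The result is a lower boundary point whose third coordinate is the unattained infimum. □
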